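\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Maas}{\mathcal{M}}
\newcommand{\Pos}{\mathscr{P}_\star(V)}
\newcommand{\Vol}{\mathrm{Vol}_w(G)}
\newcommand{\Deg}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Linearization Theorem\\ for Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robertson, Wan, and Cloninger proved that, near a positive reference density on a finite connected graph, the square of Maas' transportation distance lies between two explicit multiples of the quadratic form of a Laplacian pseudoinverse. We give a short, self-contained proof of their theorem. The lower bound, which takes most of the work in the original, follows from one inequality: if a curve has action $\ell^2$ in the metric frozen at its starting point, then its true action is at least $\ell^2/(1+K\ell)$, where $K$ is explicit. This holds for every curve, so there is no need to select almost minimizing curves or to confine them. The resulting lower bound needs no smallness assumption and has half the original constant. A variant of the argument removes the spectral gap from the first order error.
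\end{abstract}

\section{Introduction}

To linearize a transportation distance is to replace it by the norm that its metric tensor defines at one reference measure. Bounding the distance from above by this norm is usually easy, since one competitor curve suffices. A bound from below must account for all curves, including those that visit distant measures at which transport is cheaper.

The continuum provides a model. If two probability densities $\mu,\nu$ on a bounded convex domain in $\R^d$ take values in $[a,b]$, with $a>0$, then their $2$-Wasserstein distance satisfies
\begin{equation}\label{eq:continuum}
    a\,\Wass_2(\mu,\nu)^2\le\|\nu-\mu\|_{\dot H^{-1}}^2\le b\,\Wass_2(\mu,\nu)^2;
\end{equation}
see \cite{loeper,peyre} and \cite[Sec.~5.5.2]{santambrogio}. The second inequality is proved by showing that the density stays below $b$ along the geodesic. Robertson, Wan, and Cloninger \cite{rwc} obtained a counterpart of \eqref{eq:continuum} on graphs, also by controlling the density along (almost) optimal curves. We show that their theorem can be proved without using optimality at all.

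Throughout, $G=(V,E,w)$ is a connected graph on $n\ge2$ vertices with positive edge weights $w_{xy}$. Its degrees, volume, and stationary distribution are
\[
    \Deg_x:=\sum_{y\sim x}w_{xy},\qquad \Vol:=\sum_{x\in V}\Deg_x,\qquad \pi(x):=\frac{\Deg_x}{\Vol}.
\]
Let $\Pos$ be the set of strictly positive probability vectors on $V$, and let $\R^V_0$ be the space of vectors whose entries sum to zero. Inequalities between vectors are entrywise, and $X^\dagger$ is the Moore--Penrose inverse of a matrix $X$. Through the logarithmic mean $\theta(a,b)=\int_0^1a^{1-p}b^p\,dp$, each $\rho\in\Pos$ determines new edge weights and a Laplacian,
\[
    w^{(\rho)}_{xy}:=w_{xy}\,\theta\Bigl(\frac{\rho(x)}{\pi(x)},\frac{\rho(y)}{\pi(y)}\Bigr),\qquad
    (L_\rho f)(x):=\sum_{y\sim x}w^{(\rho)}_{xy}\,(f(x)-f(y)).
\]
The normalization is that of \cite{rwc}, where $L_\rho$ is written $L_{w^{(\rho)}}$.

\begin{definition}[Transportation distance of Maas \cite{maas}]\label{def:maas}
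For $\mu,\nu\in\Pos$, set
\[
    \Maas(\mu,\nu)^2:=\inf\int_0^1\psi_t^\top L_{\rho_t}\psi_t\,dt.
\]
The infimum runs over $\mathcal C^1$ curves $(\rho_t)_{t\in[0,1]}$ in $\Pos$ from $\mu$ to $\nu$ and Borel curves $(\psi_t)_{t\in[0,1]}$ in $\R^V$ that satisfy the continuity equation $\dot\rho_t=L_{\rho_t}\psi_t$. The integral is called the \emph{action}.
\end{definition}

\paragraph{Our main contribution.}
We give a simpler proof of the main result of \cite{rwc}, including its explicit constants.

\begin{theorem}[Linearization at a reference measure {\cite[Theorems 1.2 and 2.1]{rwc}}]\label{thm:rwc}
Fix $\mu\in\Pos$, write $\lambda_2(L_\mu)$ for the least positive eigenvalue of $L_\mu$, and put
\begin{equation}\label{eq:constants}
    C:=\frac{1}{\min_{x\in V}\mu(x)},\qquad C':=C\sqrt{\frac{2\,\Vol}{\lambda_2(L_\mu)}}.
\end{equation}
If $h\in\R^V_0$ has $\|h\|_2\le1$ and $|\varepsilon|$ is below a positive threshold determined by $G$ and $\mu$, then
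\[
    \frac{\varepsilon^2\,h^\top L_\mu^\dagger h}{1+C'|\varepsilon|}
    \le\Maas(\mu,\mu+\varepsilon h)^2
    \le\frac{\varepsilon^2\,h^\top L_\mu^\dagger h}{1-C|\varepsilon|}.
\]
Hence $\Maas(\mu,\mu+\varepsilon h)^2=\varepsilon^2\,h^\top L_\mu^\dagger h+o(\varepsilon^2)$ as $\varepsilon\to0$.
\end{theorem}

Theorem~\ref{thm:rwc} is proved in Section~\ref{sec:linearization} as Theorem~\ref{thm:main}, with the threshold $1/C$ and with $C'/2$ in place of $C'$. For the stationary reference measure $\mu=\pi$, the matrix $L_\pi$ is the Laplacian of $G$ itself, and the leading term is the resistance distance between measures studied in \cite{rwc}.

The simplification is in the lower bound. The proof in \cite{rwc} selects a curve whose action is within $\eta$ of the infimum, and bounds that action by means of the upper half of the theorem. It then estimates the continuity equation at each vertex, with time dependent weights, to confine the curve near $\mu$. Only then does it compare $L_{\rho_t}^\dagger$ with $L_\mu^\dagger$, carrying an error that is removed by letting $\eta\to0$.

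We instead take an arbitrary curve and measure it in the metric frozen at $\mu$. If its frozen action is $\ell^2$, then the triangle inequality keeps it within frozen distance $\ell$ of $\mu$. In that region the edge weights exceed those at $\mu$ by a factor of at most $1+K\ell$, for a constant $K$, so the true action is at least $\ell^2/(1+K\ell)$. This expression \emph{increases} with $\ell$. We therefore need only a lower bound on $\ell$, and the endpoints supply one. The almost minimizer, the appeal to the upper bound, the estimate on the continuity equation, and the limit are all dispensed with.

\paragraph{Our second contribution.}
Measuring the curve against the segment from $\mu$ to $\nu$, rather than against the point $\mu$, recovers the shape of \eqref{eq:continuum} up to a term of fourth order.

\begin{theorem}[Comparison under density bounds]\label{thm:density-intro}
Let $\mu,\nu\in\Pos$ satisfy $a\mu\le\nu\le b\mu$ with $a>0$, and let $C$ be as in \eqref{eq:constants}. Then
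\[
    a\,\Maas(\mu,\nu)^2\le(\nu-\mu)^\top L_\mu^\dagger(\nu-\mu)
    \le b\,\Maas(\mu,\nu)^2+\frac{C^2\,\Vol}{32}\,\Maas(\mu,\nu)^4.
\]
\end{theorem}

This is proved in Section~\ref{sec:density} as Theorem~\ref{thm:density}. It implies that Theorem~\ref{thm:rwc} remains true with $C$ in place of $C'$, so that the spectral gap enters only through the threshold on $|\varepsilon|$.

\subsection{Related work}

The distance $\Maas$ is due to Maas \cite{maas}, and related structures were found independently by Mielke \cite{mielke} and by Chow, Huang, Li, and Zhou \cite{chlz}. The description of the metric tensor by a Laplacian pseudoinverse, which we rederive in \eqref{eq:action}, is standard; see \cite{li}, and \cite{sawchuk} for an electrical and thermodynamic reading.

The closest work is \cite{rwc}, which contains the only earlier proof of Theorem~\ref{thm:rwc} known to us. We keep its argument for the upper bound, namely the straight segment together with the monotonicity in Lemma~\ref{lem:norms}(i). Peyre \cite[Theorem 1 and Lemma 2]{peyre} used the same two ingredients in the continuum.

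Bounding the new edge weights by arithmetic means, as we do in Lemma~\ref{lem:norms}(ii), is also a step in \cite{rwc}. Erbar and Maas \cite[Sec.~2]{erbarmaas} had combined it with the Cauchy--Schwarz inequality to bound $\Maas$ from below in terms of the $1$-Wasserstein distance; see \cite[Lemma A.1]{he} for a related $\ell^1$ bound. Those estimates are made along curves. We need only a comparison of two norms at the single measure $\mu$.

Comparing a Riemannian metric with a constant one is a classical device, usually carried out by stopping a curve when it leaves a small ball \cite[Ch.~2]{lee}. Nesterov and Todd \cite{nesterovtodd} give quantitative comparisons between distance and local norm for the Hessian metrics of self-concordant barriers. Our lower bound is an elementary argument of this family, in which the monotonicity of $\ell^2/(1+K\ell)$ makes stopping unnecessary.

\subsection{Organization}

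Section~\ref{sec:linearization} contains the whole proof of Theorem~\ref{thm:rwc}, with the linear algebra in Subsection~\ref{subsec:norms} and the two bounds in Subsection~\ref{subsec:bounds}. Section~\ref{sec:density} is a supplement. There we prove Theorem~\ref{thm:density-intro} (Subsection~\ref{subsec:segment}) and show by an example that its fourth order term cannot be omitted (Subsection~\ref{subsec:example}).

\section{Linearization by freezing the metric}\label{sec:linearization}

In this section we prove Theorem~\ref{thm:rwc} directly from Definition~\ref{def:maas}.

\subsection{The transportation metric in terms of local norms}\label{subsec:norms}

For $\rho\in\Pos$ we have $f^\top L_\rho f=\sum_{\{x,y\}\in E}w^{(\rho)}_{xy}(f(x)-f(y))^2$. The weights are positive and $G$ is connected, so $L_\rho$ has range $\R^V_0$ and is positive definite there. Thus
\[
    \|v\|_\rho:=(v^\top L_\rho^\dagger v)^{1/2}
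\]
is a Euclidean norm on $\R^V_0$. Along any $\mathcal C^1$ curve in $\Pos$, the continuity equation has the continuous solution $\psi_t=L_{\rho_t}^\dagger\dot\rho_t$. Every solution satisfies $\psi_t^\top L_{\rho_t}\psi_t=\|\dot\rho_t\|_{\rho_t}^2$, because $L_\rho=L_\rho L_\rho^\dagger L_\rho$. Therefore
\begin{equation}\label{eq:action}
    \Maas(\mu,\nu)^2=\inf\int_0^1\|\dot\rho_t\|_{\rho_t}^2\,dt,
\end{equation}
with the infimum taken over $\mathcal C^1$ curves in $\Pos$ from $\mu$ to $\nu$.

\begin{lemma}\label{lem:norms}
Let $\rho,\sigma\in\Pos$ and $v\in\R^V_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item If $\rho\le c\,\sigma$, then $\|v\|_\sigma^2\le c\,\|v\|_\rho^2$.
    \item For each $x\in V$, we have $v(x)^2\le\frac12\Vol\,\|v\|_\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v=L_\rho L_\rho^\dagger v$, the Cauchy--Schwarz inequality for the form $L_\rho$ gives
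\begin{equation}\label{eq:cs}
    (f^\top v)^2\le(f^\top L_\rho f)\,\|v\|_\rho^2,\qquad f\in\R^V.
\end{equation}
For (i), take $f=L_\sigma^\dagger v$, so that $f^\top v=f^\top L_\sigma f=\|v\|_\sigma^2$. As $\theta$ is increasing in each argument and $1$-homogeneous, $w^{(\rho)}\le c\,w^{(\sigma)}$, and \eqref{eq:cs} yields $\|v\|_\sigma^4\le c\,\|v\|_\sigma^2\,\|v\|_\rho^2$. For (ii), take $f$ to be the indicator of $x$. As $\theta(a,b)\le(a+b)/2$,
\begin{equation}\label{eq:total}
    f^\top L_\rho f\le\sum_{\{y,z\}\in E}w^{(\rho)}_{yz}
    \le\frac12\sum_{y\in V}\Deg_y\,\frac{\rho(y)}{\pi(y)}=\frac12\Vol,
\end{equation}
and \eqref{eq:cs} gives the claim.
\end{proof}

\subsection{The nonasymptotic bounds}\label{subsec:bounds}

Fix $\mu\in\Pos$, let $C,C'$ be as in \eqref{eq:constants}, and put $K:=C\sqrt{\Vol/2}$. Since $C\mu(x)\ge1$ for all $x$, Lemma~\ref{lem:norms}(ii) gives
\begin{equation}\label{eq:pointwise}
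    v\le K\|v\|_\mu\,\mu,\qquad v\in\R^V_0.
\end{equation}

\begin{theorem}\label{thm:main}
If $h\in\R^V_0$ has $\|h\|_2\le1$ and $|\varepsilon|<1/C$, then $\mu+\varepsilon h\in\Pos$ and
\[
    \frac{\varepsilon^2\,h^\top L_\mu^\dagger h}{1+\frac12C'|\varepsilon|}
    \le\Maas(\mu,\mu+\varepsilon h)^2
    \le\frac{\varepsilon^2\,h^\top L_\mu^\dagger h}{1-C|\varepsilon|}.
\]
\end{theorem}

\begin{proof}
Put $r:=\|\varepsilon h\|_\mu$, so that both numerators equal $r^2$.

\emph{Upper bound.} Since $|h(x)|\le1\le C\mu(x)$, the segment $\rho_t=\mu+t\varepsilon h$, $0\le t\le1$, satisfies $\rho_t\ge(1-C|\varepsilon|)\mu>0$. Lemma~\ref{lem:norms}(i) gives $\|\dot\rho_t\|_{\rho_t}^2\le r^2/(1-C|\varepsilon|)$, and \eqref{eq:action} applies.

\emph{Lower bound.} Let $(\rho_t)$ be any $\mathcal C^1$ curve in $\Pos$ from $\mu$ to $\mu+\varepsilon h$. For every $t$,
\[
    \|\rho_t-\mu\|_\mu\le\int_0^1\|\dot\rho_s\|_\mu\,ds\le\Bigl(\int_0^1\|\dot\rho_s\|_\mu^2\,ds\Bigr)^{1/2}=:\ell.
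\]
Taking $t=1$ shows that $r\le\ell$, and \eqref{eq:pointwise} shows that $\rho_t\le(1+K\ell)\mu$ for all $t$. By Lemma~\ref{lem:norms}(i), and because $s\mapsto s^2/(1+Ks)$ increases on $[0,\infty)$,
\[
    \int_0^1\|\dot\rho_t\|_{\rho_t}^2\,dt\ \ge\ \frac{\ell^2}{1+K\ell}\ \ge\ \frac{r^2}{1+Kr}.
\]
Now use \eqref{eq:action} and $Kr\le K|\varepsilon|/\sqrt{\lambda_2(L_\mu)}=\frac12C'|\varepsilon|$.
\end{proof}

This completes the proof of Theorem~\ref{thm:rwc}. We end the section with some comments on the constants. The argument for the lower bound never used that the endpoint is close to $\mu$, so it proves
\[
    \Maas(\mu,\nu)^2\ge\frac{\|\nu-\mu\|_\mu^2}{1+K\|\nu-\mu\|_\mu}\qquad\text{for all }\nu\in\Pos.
\]
The direction dependent refinements noted after \cite[Theorem 2.1]{rwc} can be read off as well: in the denominators of Theorem~\ref{thm:main}, one may replace $C$ by $\max_x|h(x)|/\mu(x)$ and $C'$ by $2K\|h\|_\mu=C(2\,\Vol\,h^\top L_\mu^\dagger h)^{1/2}$. Lastly, the inequality $C\le C'$ recorded in \cite{rwc} follows from \eqref{eq:total}, which gives $\lambda_2(L_\mu)\le\operatorname{tr}L_\mu\le\Vol$.

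\section{Linearization under density bounds}\label{sec:density}

This section proves Theorem~\ref{thm:density-intro} and examines its error term. We keep $\mu$, $C$, $C'$, and $K$ from Subsection~\ref{subsec:bounds}, and note that $K^2/16=C^2\,\Vol/32$.

\subsection{Comparison with the straight segment}\label{subsec:segment}

\begin{theorem}\label{thm:density}
If $\nu\in\Pos$ satisfies $a\mu\le\nu\le b\mu$ with $a>0$, then
\[
    a\,\Maas(\mu,\nu)^2\le\|\nu-\mu\|_\mu^2\le b\,\Maas(\mu,\nu)^2+\frac{K^2}{16}\,\Maas(\mu,\nu)^4.
\]
\end{theorem}

\begin{proof}
Put $r:=\|\nu-\mu\|_\mu$ and $\sigma_t:=(1-t)\mu+t\nu$. Summing the hypothesis over $V$ gives $a\le1\le b$, so $a\mu\le\sigma_t\le b\mu$. The first inequality follows by using $(\sigma_t)$ in \eqref{eq:action} and applying Lemma~\ref{lem:norms}(i).

For the second, take any curve $(\rho_t)$ in \eqref{eq:action}, with action $A$. Set $u_t:=\rho_t-\sigma_t$ and $s:=(\int_0^1\|\dot u_t\|_\mu^2\,dt)^{1/2}$. Since $u_0=u_1=0$ and $\dot\sigma_t$ is constant,
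\[
    \int_0^1\|\dot\rho_t\|_\mu^2\,dt=r^2+s^2
    \qquad\text{and}\qquad
    2\|u_t\|_\mu\le\int_0^t\|\dot u_\tau\|_\mu\,d\tau+\int_t^1\|\dot u_\tau\|_\mu\,d\tau\le s.
\]
Hence $\rho_t\le(b+Ks/2)\mu$ by \eqref{eq:pointwise}, and Lemma~\ref{lem:norms}(i) gives
\[
    r^2+s^2\le\Bigl(b+\frac{Ks}{2}\Bigr)A\le bA+s^2+\frac{K^2A^2}{16}.
\]
Cancel $s^2$ and take the infimum over curves.
\end{proof}

\begin{corollary}\label{cor:symmetric}
Under the hypotheses of Theorem~\ref{thm:main},
\[
    \Maas(\mu,\mu+\varepsilon h)^2\ge\frac{\varepsilon^2\,h^\top L_\mu^\dagger h}{1+C\|h\|_\infty|\varepsilon|+(C'\varepsilon/8)^2}.
\]
If moreover $|\varepsilon|\le32C/(n(C')^2)$, then the denominator is at most $1+C|\varepsilon|$.
\end{corollary}

\begin{proof}
Write $M:=\Maas(\mu,\mu+\varepsilon h)$ and $r:=\|\varepsilon h\|_\mu$. The first claim is trivial if $M\ge r$. Otherwise $KM\le Kr\le\frac12C'|\varepsilon|$, and Theorem~\ref{thm:density} with $b=1+C\|h\|_\infty|\varepsilon|$ gives $r^2\le(b+(C'\varepsilon/8)^2)M^2$.

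For the second claim, let $\mathbf 1_x$ be the indicator of $x$ and $\mathbf 1$ the all ones vector. Then
\[
    |h(x)|=|h^\top(\mathbf 1_x-\mathbf 1/n)|\le\sqrt{1-1/n}\le1-\frac1{2n},
\]
while the condition on $\varepsilon$ gives $(C'\varepsilon/8)^2\le C|\varepsilon|/(2n)$.
\end{proof}

\subsection{Example: A path with a bottleneck}\label{subsec:example}

The fourth order term in Theorem~\ref{thm:density} cannot be dropped, even if $b$ is multiplied by a constant depending on $G$. To see this, let $G$ be the path on four vertices with unit weights, so that $\pi=\frac16(1,2,2,1)$. For $0<\delta<\frac14$, consider
\[
    \mu=\bigl(\tfrac12-\delta,\ \delta,\ \delta,\ \tfrac12-\delta\bigr),\qquad
    \nu=\bigl(\tfrac34-\delta,\ \delta,\ \delta,\ \tfrac14-\delta\bigr).
\]
Then $\nu\le2\mu$. The weight $w^{(\mu)}$ of the middle edge is $3\delta$, so \eqref{eq:cs} with $f=(1,1,0,0)$ gives
\[
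    \|\nu-\mu\|_\mu^2\ge\frac1{48\,\delta},
\]
which tends to infinity as $\delta\to0$.

On the other hand, $\Maas(\mu,\nu)$ stays bounded, by the argument of \cite[Theorem 1]{peyre}. For any $\sigma\in\Pos$, the curve $\rho_t=(1-t^2)\sigma+t^2\pi$ satisfies $\rho_t\ge t^2\pi$ and $\dot\rho_t=2t(\pi-\sigma)$. Lemma~\ref{lem:norms}(i) and \eqref{eq:action} therefore give $\Maas(\sigma,\pi)\le2\|\pi-\sigma\|_\pi$. Since $\Maas$ is a metric on $\Pos$ \cite[Theorem 1.1]{maas}, we obtain
\[
    \Maas(\mu,\nu)\le2\|\pi-\mu\|_\pi+2\|\pi-\nu\|_\pi,
\]
and the right-hand side is bounded uniformly in $\delta$.

\end{document}
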